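\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear,square,comma]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\vi}{v_{in}}
\newcommand{\vo}{v_{out}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\tr}{\operatorname{tr}}

\title{Network Granger Causality with Superfluous Lags}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the order $d$ of a vector autoregression is unknown, its Granger causal network is often estimated by a group lasso regression on $L>d$ lags, and the superfluous lags are regarded as a cost. We show that they can improve the rate of convergence. For networks with bounded variances and bounded total effects into and out of each node, we find the worst-case edgewise error at every lag and for every $L\ge d$. With bounded groups and unrestricted in-degrees, it is of order $(\log p/n)^{1/4}$ when the true order is fitted and $(\log p/n)^{1/2}$ when $2d$ lags are fitted, and $2d-1$ lags are not enough. The faster rate needs no sparsity, irrepresentability or stationarity. The slower rate is caused by an edge that is absent from the entire regularization path. We also determine, up to its boundary, the region of node capacities in which fitting the true order loses nothing.
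\end{abstract}

\section{Introduction}

A Granger causal network records which of $p$ time series help to predict which others. In a vector autoregression (VAR) of order $d$, its edges are the non-zero entries of the transition matrices $A^1,\dots,A^d$. To decide whether a given edge is present, one needs an estimate that is accurate edge by edge.

\citet{BSM} studied this problem for $n$ replicates of a short series whose variables fall into known groups. Since $d$ is unknown, their network Granger causal (NGC) estimate is a group lasso regression of the last observation on \emph{all} earlier ones. They controlled its restricted eigenvalue through two node capacities $\vi$ and $\vo$, the largest total effect entering and leaving a node. Under an irrepresentable condition they also proved direction consistency, with a groupwise error of order $\sqrt{s}\,r$. Here $s$ is the number of active groups in a regression, and $r$ is the noise level of one group, of order $\sqrt{\log p/n}$ when the groups and the number of lags are bounded.

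We ask what the lags beyond $d$ do to this estimate. Would an analyst who knew $d$ be right to remove them? Existing results suggest so. The bounds of \citet{BM} and \citet{KC} remain valid when the order is overstated but do not improve, and \citet{NWBM} report that lasso forecasts deteriorate as lags are added.

For edgewise accuracy in the worst case, the answer is no. Suppose that $L\ge d$ lags are fitted, that the capacities are bounded by constants larger than one, and that the variances are bounded by a large constant. We prove that, in high dimensions, the worst-case error at a lag $t\le d$ has exact order
\begin{equation}\label{rate}
\varphi_t(L)=\begin{cases} r, & L\ge t+d,\\[2pt] \min\{\sqrt{s}\,r,\ \sqrt r\}, & L<t+d.\end{cases}
\end{equation}
With bounded groups and unrestricted $s$, finding every edge of strength $b$ therefore takes of order $b^{-4}\log p$ replicates at the true order, and $b^{-2}\log p$ at twice the true order.

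The closest earlier results are sup-norm bounds involving the $\ell_1$ norms of the columns of $\Sigma^{-1}$, where $\Sigma$ is the covariance of the regressors. Such bounds were proved for the lasso by \citet{vdG} and \citet{BZ}, and for a Dantzig-type VAR estimate by \citet{HLL}, who control the norm by assuming that $\Sigma$ is diagonally dominant. Selection results for group penalties, such as that of \citet{BVN}, assume incoherence instead. Our upper bounds use the argument of \citet{vdG} together with the banded inverse covariance of an autoregression, which goes back at least to \citet{Sid}. What we add is the dependence of these norms on the fitted order, and a proof that the estimate really fails when they are large.

Lower bounds for the lasso that hold for all tuning parameters are known for prediction and $\ell_2$ loss under specially chosen designs \citep{ZWJ,PM}, and \citet{KKMR} study the damage done by latent factors. Our model is fully observed and correctly specified, and its design is generated by the network being estimated. Extra lags are also used in econometrics, to make least squares inference valid near unit roots \citep{TY,MOPM}. That use involves no penalty and brings no gain in rate. We know of no earlier result in which overstating the order improves the rate of a penalized estimate.

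Our contributions are: (i) a groupwise bound of order $r$ at all but the $d$ oldest fitted lags, for panels and for a single series, which gives direction consistency without irrepresentability and without the factor $\sqrt s$; (ii) matching lower bounds in \eqref{rate} for panels, valid for all tuning parameters at once; and (iii) for every $d$, the sharp threshold on $(\vi,\vo)$ below which the true order already gives the rate $r$. The results are non-asymptotic. Proofs are in the appendices.

\section{Model and Framework}

\textbf{Notation. } We work with the model
\begin{equation}\label{model}
X^\tau=A^1X^{\tau-1}+\dots+A^dX^{\tau-d}+\epsilon^\tau,\qquad \epsilon^\tau\ \text{i.i.d.}\ N(0,I_p),
\end{equation}
and set $A^h=0$ for $h>d$. The initial values $X^1,\dots,X^d$ are jointly centered Gaussian and independent of the later innovations. We call the model \emph{stationary} if it is stable and started from its stationary law. This is assumed only where stated.

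The variables are divided into $G$ disjoint groups of size at most $k$. We write $A_{i:[g]}$ for the part of row $i$ lying in group $g$, and $A_{[g][g']}$ for the submatrix given by two groups. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. The direction of a vector is $D(x)=x/\|x\|$, with $D(0)=0$.

\medskip\noindent\textbf{Sampling schemes. } Fix $L\ge d$ and put $T=L+1$. The data are $n$ windows of length $T$. In the \emph{panel} scheme they are independent copies of $(X^1,\dots,X^T)$. In the \emph{single series} scheme they are $(X^i,\dots,X^{i+L})$, $1\le i\le n$. Lags are counted back from the end of a window. Let $\mathcal X_u$ be the $n\times p$ matrix of observations at lag $u$, and let
\[
\bX=[\mathcal X_1:\dots:\mathcal X_L],\qquad C=\bX'\bX/n,\qquad \Sigma=\EE\, C .
\]
A \emph{block} $j=(u,g)$ is a group at a given lag, and $\bX_j$ denotes its columns. For $\beta\in\RR^{pL}$ put $\|\beta\|_{2,1}=\sum_j\|\beta_j\|$.

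\medskip\noindent\textbf{NGC estimates with $L$ lags. } Row $i$ of $[\hat A^1:\dots:\hat A^L]$ is a minimizer of
\begin{equation}\label{est}
\frac1{2n}\big\|(\mathcal X_0)_{:i}-\bX\beta\big\|^2+\lambda\|\beta\|_{2,1}.
\end{equation}
This is the regular NGC estimate of \citet{BSM} with unit weights, and it is the lasso when $k=1$. Our statements apply to every minimizer. The error at lag $t$ is
\[
\Err_t(\lambda)=\max_{i,g}\big\|\hat A^t_{i:[g]}-A^t_{i:[g]}\big\| .
\]

\noindent\textbf{Node capacities. } Throughout, $\vi$, $\vo$ and $\rho$ are positive numbers such that, for all groups $g$ and observed times $\tau$,
\begin{equation}\label{cap}
\sum_{h,g'}\|A^h_{[g][g']}\|\le\vi,\qquad \sum_{h,g'}\|A^h_{[g'][g]}\|\le\vo,\qquad \|\Var X^\tau_{[g]}\|\le\rho^2 .
\end{equation}
For $k=1$ these are the three parameters in Proposition 3.2 of \citet{BSM}. Define
\[
\mu=(1+\vi)(1+\vo),\qquad r=\sqrt{\frac{k+\log(GL)}{n}},\qquad \lambda_0=96\rho r .
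\]
We always assume that $r\le1$ and that, for every block $j$ and unit vector $x$,
\begin{equation}\label{dep}
\|\Var(\bX_jx)\|\le\rho^2/r^2 .
\end{equation}
For panels, \eqref{dep} follows from $r\le1$. For a single stationary series with spectral density $f$, it holds once $r^{-2}\ge2\pi\sup_{\theta,g}\|f_{[g][g]}(\theta)\|$.

\section{Estimation Consistency at Each Lag}

We begin with the lags that have at least $d$ older lags behind them in the regression.

\begin{thm}\label{upper}
In either sampling scheme, with probability at least $1-e^{-nr^2}$,
\[
\Err_t(\lambda)\le4\mu\lambda\qquad\text{for all $\lambda\ge\lambda_0$ and all $1\le t\le L-d$.}
\]
\end{thm}

The network may be dense, and no irrepresentable or restricted eigenvalue condition is imposed. If $L\ge2d$, the first half of the fitted lags contains every true edge and is covered by the theorem. Since $\|D(a)-D(b)\|\le2\|a-b\|/\|b\|$ for $b\neq0$, the following is immediate.

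\begin{cor}\label{dir}
Let $L\ge2d$, $\lambda\ge\lambda_0$ and $\delta=4\mu\lambda$. On the event of Theorem \ref{upper}, every non-zero block satisfies
\[
\big\|D(\hat A^t_{i:[g]})-D(A^t_{i:[g]})\big\|\le 2\delta/\|A^t_{i:[g]}\| .
\]
If the lags $t>L/2$ are discarded after fitting, and entries of absolute value at most $\delta$ are set to zero, then no false edge remains. Every edge of strength above $2\delta$ is kept with its correct sign, whether or not the groups are correctly specified.
\end{cor}

\noindent\textbf{Remark. } The procedure needs only an upper bound on $d$. The older lags must be discarded after the fit. Section \ref{secsel} shows what happens if they are discarded before it.

At the remaining lags, the usual $\ell_2$ argument gives a weaker bound.

\begin{prop}\label{slow}
Consider a stationary model in the panel scheme, with at most $s$ non-zero blocks in each row. There is $C_0=C_0(\vi,\vo,\rho)$ such that, with probability at least $1-e^{-nr^2}$,
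\[
\Err_t(\lambda)\le C_0\min\{\sqrt s\,\lambda,\sqrt\lambda\}\qquad\text{for all $\lambda\ge\lambda_0$ and all $1\le t\le L$.}
\]
\end{prop}

\section{Variable Selection along the Regularization Path}\label{secsel}

Proposition \ref{slow} bounds the error of one block by that of a whole row, which might seem wasteful. The next result shows that it is sharp as soon as $L<t+d$. Recall $\varphi_t(L)$ from \eqref{rate}.

\begin{thm}\label{lower}
Fix $1\le t\le d\le L$, capacities $\vi,\vo>1$ and $\rho\ge45$. Consider the panel scheme with $G\ge n^2$ groups of size $k$, where $n\ge n_0(L,\vi,\vo)$. For every $s\ge1$ there is a stationary model satisfying \eqref{cap}, with at most $s$ non-zero blocks in each row, and a pair $(i,g)$ such that
\[
\|A^t_{i:[g]}\|\ge\frac{\varphi_t(L)}{102}
\qquad\text{and}\qquad
\PP\Big(\hat A^t_{i:[g]}=0\ \text{ for all }\lambda>0\Big)\ge1-\frac2n .
\]
\end{thm}

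Together with Theorem \ref{upper} and Proposition \ref{slow}, this proves \eqref{rate}. With high probability, every model in the class has $\Err_t(\lambda_0)=O(\varphi_t(L))$, and some model has $\inf_{\lambda>0}\Err_t(\lambda)\ge\varphi_t(L)/102$. Taking $t=d$ shows that $2d$ is the smallest number of lags that gives the rate $r$ for the whole network.

\medskip\noindent\textbf{Remark. } The edge is missing from the whole path, so no data-driven choice of $\lambda$ recovers it. Neither does thresholding, nor adaptive reweighting by $\|\hat A^t_{i:[g]}\|^{-1}$. The large value of $\rho$ serves only to cover all $k$ and all $G\ge n^2$: if $\log G\ge2000(k+\log n)$, then $\rho^2=5$ suffices. For a single series the same edge is missed for all $\lambda\ge\lambda_0$; see the end of Appendix \ref{applow}.

\medskip\noindent\textbf{Example. } For $d=t=k=1$ the network behind Theorem \ref{lower} is as follows. A node $y$ has one strong parent $H$ and $N$ weak parents. All of them are driven by the average of a set $F$ of nodes one step earlier. The weak effects are chosen so that $y$ is uncorrelated with $H$ and has covariance below $r$ with each weak parent. With $L=1$ the regression then sees nothing. This happens although the parents of $y$ are independent of all other regressors, so that the population irrepresentable condition holds in its strongest form. With $L=2$ the relevant values of $F$ are among the regressors, and Theorem \ref{upper} applies. Their true coefficients are zero, but they allow the regression to remove the common factor.

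\section{Node Capacities for Which the True Order Suffices}

Theorem \ref{lower} assumes capacities above one. For small capacities the true order is enough, and the transition can be located exactly. Define
\[
\kappa_d=\sum_{a\ge1}\vi^{\,a}\,\max\big\{\vo^{\lceil a/d\rceil},\ \vo^{\,ad}\big\}\in(0,\infty].
\]

\begin{thm}\label{phase}
Consider the panel scheme with $L=d$.

(a) If $\kappa_d<1$, then for every stationary model satisfying \eqref{cap}, with probability at least $1-e^{-nr^2}$,
\[
\max_{t\le d}\Err_t(\lambda)\le\Big(\frac{3\mu}{2(1-\kappa_d)}+2\vi\sqrt\mu\Big)\lambda\qquad\text{for all }\lambda\ge\lambda_0 .
\]

(b) If $\kappa_d>1$ and $\eta>0$, there are $c,\chi>0$ and $n_0$, depending only on $d,\vi,\vo,\eta$, with the following property. Whenever $n\ge n_0$ and $\log G\ge2000(k+\log n)$, some stationary model with $G$ groups of size $k$ satisfies \eqref{cap} with $\rho^2=2$, has $\sum_h\|A^h\|\le\eta$, and has a block with
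\[
\|A^d_{i:[g]}\|\ge c\,r^{1-\chi}\qquad\text{and}\qquad\PP\Big(\hat A^d_{i:[g]}=0\ \text{ for all }\lambda>0\Big)\ge1-\frac2n .
\]
\end{thm}

\noindent\textbf{Remark. } Summing the series shows that $\kappa_d<1$ is equivalent to
\[
\begin{cases}
\vo\,(\vi+\dots+\vi^{d-1}+2\vi^d)<1, & \vo\le1,\\[2pt]
2\,\vi\,\vo^d<1, & \vo\ge1 .
\end{cases}
\]
For a VAR(1) this reads $\vi\vo<1/2$. If $\vi=\vo$, the critical capacity is $1/\sqrt2$ for $d=1$, is about $0.657$ for $d=2$, and decreases to $(\sqrt5-1)/2$ as $d\to\infty$. Since $\eta$ is arbitrary in part (b), a polynomial loss occurs even when the spectral density is as close as we like to that of white noise. The spectral conditions that govern $\ell_2$ error \citep{BM} therefore cannot exclude it.

\section{Discussion}

The variables just before the regression window act as hidden common causes of the $d$ oldest regressors. Fitting $2d$ lags moves these affected regressors away from the true edges. This improves the worst-case edgewise rate when $\kappa_d>1$ and is unnecessary when $\kappa_d<1$.

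Our lower bounds concern the estimate \eqref{est} and procedures that keep its zeros. They are not minimax bounds: de-sparsifying also removes the dependence on $\Sigma^{-1}$ in $\ell_1$ norm, at the price of a further regression for each regressor \citep{vdG}. We have not settled the case $\kappa_d=1$, the best exponent $\chi$ when $\kappa_d>1$ and $\min(\vi,\vo)\le1$, or the range $\lambda<\lambda_0$ for a single series. No attempt was made to optimize constants.

\appendix
\section{Auxiliary Lemmas}

We use standard facts on nets of the sphere, norms of Gaussian matrices, Gaussian concentration and the Sudakov--Fernique inequality; see \citet{Ver} and \citet{BLM}.

\begin{lem}\label{conc}
Let $U,V$ be jointly Gaussian centered matrices with $n$ rows and at most $k$ columns. Suppose that, for all unit vectors $x,z$,
\[
\|\Var(Ux)\|\le\alpha^2,\qquad\tr\Var(Vz)\le n\rho^2,\qquad\|\Var(Vz)\|\le\rho^2/r^2 .
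\]
Then $\|U'V-\EE\, U'V\|/n\le48\alpha\rho r$, except with probability $2\cdot81^ke^{-9nr^2}$. Any $2(GL)^2$ bounds of this kind hold together with probability at least $1-e^{-nr^2}$.
\end{lem}
\begin{proof}
Write $Ux=P\omega$ and $Vz=Q\omega$ with $\omega$ standard Gaussian. Then $x'U'Vz=\omega'S\omega$, where $S$ is the symmetric part of $P'Q$. We have $\|S\|_F\le\alpha\rho\sqrt n$ and $\|S\|\le\alpha\rho/r$. Diagonalizing $S$ gives the usual bound
\[
\PP\big(|\omega'S\omega-\tr S|>2\|S\|_F\sqrt a+2\|S\|a\big)\le2e^{-a}
\]
\citep[cf.][Example 2.12]{BLM}. For $a=9nr^2$ the threshold is at most $24\alpha\rho nr$. Letting $x,z$ range over $1/4$-nets of size at most $9^k$ loses a factor $2$ in the norm. Finally, $4(GL)^281^k\le e^{8nr^2}$.
\end{proof}

By \eqref{cap} and \eqref{dep}, every block $\bX_j$ can serve as $V$.

The next lemma gives uniformity in $\lambda$. It says that a path of projections costs little more than a single point in a Gaussian supremum.

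\begin{lem}\label{path}
Let $K\subset\RR^n$ be a non-empty closed convex set on which $\|\theta\|\le R$. Fix $Y\in\RR^n$, and let $\theta_a$ be the projection of $aY$ onto $K$. If $\Xi$ is an $n\times k$ standard Gaussian matrix, then for $u>0$,
\[
\PP\Big(\sup_{a>0}\|\Xi'\theta_a\|>R(\sqrt k+1+u)\Big)\le e^{-u^2/2}.
\]
\end{lem}
\begin{proof}
Let $a>b>0$ and $w=\theta_a-\theta_b$. The variational inequalities for the two projections give
\[
\langle\theta_a,w\rangle/a\le\langle Y,w\rangle\le\langle\theta_b,w\rangle/b .
\]
Hence $(1/b-1/a)\langle\theta_b,w\rangle\ge\|w\|^2/a\ge0$, and so $\|w\|^2\le\|\theta_a\|^2-\|\theta_b\|^2$. For unit vectors $x,z\in\RR^k$ it follows that
\[
\EE(\theta_a'\Xi x-\theta_b'\Xi z)^2=\|w\|^2+\langle\theta_a,\theta_b\rangle\|x-z\|^2\le\|\theta_a\|^2-\|\theta_b\|^2+R^2\|x-z\|^2 .
\]
The right side is the increment variance of the process $\mathcal B(\|\theta_a\|^2)+R\,\omega'x$, where $\mathcal B$ is a Brownian motion and $\omega\sim N(0,I_k)$ is independent of it. By Sudakov--Fernique,
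\[
\EE\sup_a\|\Xi'\theta_a\|\le\EE\sup_{[0,R^2]}\mathcal B+R\,\EE\|\omega\|\le R+R\sqrt k .
\]
The supremum is an $R$-Lipschitz function of $\Xi$, and Gaussian concentration completes the proof.
\end{proof}

The last lemma is a simple version, for groups, of the inradius estimate of \citet{Glu}.

\begin{lem}\label{radius}
Let $G\ge n^2$, $L\le n$ and $G/2\le m\le G$. Let $\Xi_1,\dots,\Xi_m$ be independent $n\times k$ standard Gaussian matrices. If $n$ exceeds an absolute constant, then with probability at least $1-2e^{-n}$,
\[
\min_{\|\theta\|=1}\max_g\|\Xi_g'\theta\|\ge r\sqrt n/3 .
\]
\end{lem}
\begin{proof}
Put $a^2=\max(k,\log m)/2$. For large $m$ we have $\PP(\chi^2_k\ge a^2)\ge m^{-1/3}$. Indeed, if $k\ge\log m$, the Paley--Zygmund inequality gives the lower bound $1/12$, and otherwise one Gaussian coordinate suffices. So for a fixed unit vector $\theta$, the maximum is below $a$ with probability at most $\exp(-m^{2/3})$.

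Take a $1/n$-net of the sphere of size at most $(3n)^n$. As $m\ge n^2/2$, the maximum is at least $a$ on the whole net, except with probability $e^{-n}$. Since $r\le1$ gives $k\le n$ and $\log m\le n$, we also have $\max_g\|\Xi_g\|\le5\sqrt n$, except with probability $me^{-9n/2}\le e^{-n}$. The minimum over the sphere is then at least $a-5/\sqrt n$. Finally $GL\le2mn\le m^2$, so $nr^2\le2(k+\log m)\le8a^2$. The claim follows because $\sqrt8<3$ and $r\sqrt n\ge1$.
\end{proof}

\section{Proofs of the Upper Bounds}

Fix a row. Write $\beta$ for its coefficient vector, $\hat\beta$ for a minimizer of \eqref{est}, $\Delta=\hat\beta-\beta$, and $\varepsilon\in\RR^n$ for the regression noise. By \eqref{cap}, $\|\beta\|_{2,1}\le\vi$.

Apply Lemma \ref{conc} with $V=\bX_j$ and with $U$ the lag-$0$ innovations of one group, so that $\alpha=1$ and $\EE\, U'V=0$. At most $(GL)^2$ such bounds give $\max_j\|\bX_j'\varepsilon\|/n\le\lambda_0/2$ for all rows. We work on this event, with $\lambda\ge\lambda_0$. The optimality conditions give
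\begin{equation}\label{kkt}
\max_j\|(C\Delta)_j\|\le3\lambda/2 .
\end{equation}
Comparing the objective at $\hat\beta$ and $\beta$ gives $0\le\frac12\|\Delta\|_{2,1}+\|\beta\|_{2,1}-\|\hat\beta\|_{2,1}$. If $\beta$ has at most $s$ non-zero blocks, it follows that
\begin{equation}\label{l1}
\|\Delta\|_{2,1}\le2\sum_j\big(\|\Delta_j\|+\|\beta_j\|-\|\hat\beta_j\|\big)\le4\sum_j\min(\|\beta_j\|,\|\Delta_j\|)\le4\min(\vi,\sqrt s\,\|\Delta\|).
\end{equation}

The following is a block form of the argument of \citet{vdG}.

\begin{lem}\label{instr}
Let $\mathcal J$ be a set of blocks. Suppose that for each $j\in\mathcal J$ there is a deterministic matrix $\Theta$, with column blocks $\Theta_l$, such that
\[
\Theta\Sigma w=w_j\ \text{ for all }w,\qquad\sum_l\|\Theta_l\|\le\Omega,\qquad\|\Var(\bX\Theta'x)\|\le\alpha^2\ \text{ for all unit }x .
\]
Then, with probability at least $1-e^{-nr^2}$, we have $\|\Delta_j\|\le(3\Omega/2+2\alpha\vi)\lambda$ for all rows, all $j\in\mathcal J$ and all $\lambda\ge\lambda_0$.
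\end{lem}
\begin{proof}
At most $(GL)^2$ further applications of Lemma \ref{conc}, with $U=\bX\Theta'$ and $V=\bX_l$, show that every column block of $\Theta(C-\Sigma)$ has norm at most $\alpha\lambda_0/2$. Now apply \eqref{kkt} and \eqref{l1} to $\Delta_j=\Theta C\Delta-\Theta(C-\Sigma)\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Consider one window, and let $Z_u$ and $e_u$ be its observation and innovation at lag $u$. For $1\le u\le L-d$, the innovation $e_u=Z_u-\sum_hA^hZ_{u+h}$ is a linear function of the regressors $Z=(Z_1,\dots,Z_L)$. For $t\le L-d$, the same is therefore true of
\[
\xi_t=e_t-\sum_{h=1}^{t-1}(A^h)'e_{t-h}.
\]
Define $\Psi_b$ by the formal power series $\sum_{b\ge0}\Psi_bz^b=(I-\sum_hA^hz^h)^{-1}$, and set $\Psi_b=0$ for $b<0$. Iterating \eqref{model} gives $\EE\,e_aZ_u'=\Psi_{a-u}'$. Hence, for $1\le u\le L$,
\[
\EE\,\xi_tZ_u'=\Big(\Psi_{t-u}-\sum_{h\ge1}\Psi_{t-u-h}A^h\Big)'=\mathbf 1\{u=t\}\,I ,
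\]
where the terms with $h\ge t$ vanish and have been added freely.

For $j=(t,g)$, write $(\xi_t)_{[g]}=\Theta Z$ using the formulas above. Averaging the last display over the windows gives $\Theta\Sigma w=w_j$. The coefficient blocks of $(\xi_t)_{[g]}$ on the innovations have total norm at most $1+\vo$. Those of each $(e_u)_{[g']}$ on $Z$ have total norm at most $1+\vi$. So we may take $\Omega=\mu$.

Let $\mathcal E_u$ be the $n\times p$ matrix of innovations at lag $u$. It has independent standard Gaussian entries in both schemes. If $\bar x\in\RR^p$ is a unit vector $x$ on group $g$ padded with zeros, then
\[
\bX\Theta'x=\mathcal E_t\bar x-\sum_{h=1}^{t-1}\mathcal E_{t-h}A^h\bar x .
\]
The terms have covariance matrices $I_n$ and $\|A^h\bar x\|^2I_n$, and $\sum_h\|A^h\bar x\|\le\vo$. By the triangle inequality in $L^2$ we may take $\alpha=1+\vo$. Lemma \ref{instr} gives the result, since $3\mu/2+2\vi(1+\vo)\le4\mu$.
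\end{proof}

The other two upper bounds use a factorization of $\Sigma^{-1}$. Extend a stationary model to all past times. Let $\mathcal A$ be the $pL\times pL$ matrix with $A^h$ in position $(u,u+h)$. Then $(I-\mathcal A)Z=e+\zeta$, where $e=(e_1,\dots,e_L)$ and $\zeta$ collects the direct effects of the lags beyond $L$. These two vectors are independent. With $E=\Var\zeta$,
\begin{equation}\label{fact}
\Sigma^{-1}=(I-\mathcal A)'(I+E)^{-1}(I-\mathcal A).
\end{equation}
Let $\|M\|_*=\max_j\sum_l\|M_{jl}\|$, which is a submultiplicative norm. We have $\|I-\mathcal A\|_*\le1+\vi$ and $\|(I-\mathcal A)'\|_*\le1+\vo$. The Schur test $\|M\|^2\le\|M\|_*\|M'\|_*$ then gives $\|\Sigma^{-1}\|\le\mu$. This is a block version of Proposition 3.2(a) of \citet{BSM}.

\begin{proof}[Proof of Proposition \ref{slow}]
In the panel scheme, Lemma \ref{conc} applies to $U=\bX_j$ and $V=\bX_l$ with $\alpha=\rho$. It gives $\max_{j,l}\|(C-\Sigma)_{jl}\|\le\rho\lambda/2$. By \eqref{kkt} and \eqref{l1},
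\[
\frac{\|\Delta\|^2}{\mu}\le\Delta'\Sigma\Delta\le\frac{3\lambda}2\|\Delta\|_{2,1}+\frac{\rho\lambda}2\|\Delta\|_{2,1}^2\le(6+8\rho\vi)\,\lambda\min(\vi,\sqrt s\,\|\Delta\|).
\]
Solving for $\|\Delta\|$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{phase}(a)]
We show that $\|E\|_*\le\kappa_d$. Consider the directed graph on the pairs $(u,g)$, $u\ge1$, in which the edge from $(u+h,g')$ to $(u,g)$ carries the matrix $A^h_{[g][g']}$. Call a vertex \emph{inner} if $u\le L$ and \emph{outer} otherwise. An \emph{entering path} is a directed path that starts at an outer vertex and stops at its first inner vertex. Let $\Phi_{j\pi}$ be the sum, over entering paths from $\pi$ to $j$, of the product of the matrices along the path. The moving average representation gives $\zeta_j=\sum_{\pi\text{ outer}}\Phi_{j\pi}e_\pi$. Therefore
\[
\sum_l\|E_{jl}\|\le\sum_\pi\|\Phi_{j\pi}\|\,H(\pi),\qquad H(\pi)=\sum_l\|\Phi_{l\pi}\| .
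\]
Set $H=1$ on inner vertices. Splitting off the first edge of a path shows that $H(\pi)$ is at most $\vo$ times the largest value of $H$ at the $d$ next smaller lags. By induction, a vertex $\pi$ at lag $L+b$ has $H(\pi)\le\vo^{\lceil b/d\rceil}$ if $\vo\le1$, and $H(\pi)\le\vo^{\,b}$ if $\vo\ge1$.

An entering path with $a$ edges starts at a lag $L+b$ with $a\le b\le ad$. Its starting vertex thus has $H\le\max\{\vo^{\lceil a/d\rceil},\vo^{\,ad}\}$. The products of edge norms over all paths with $a$ edges ending at $j$ sum to at most $\vi^{\,a}$. Summing over $a$ gives $\|E\|_*\le\kappa_d$.

By \eqref{fact} and the Neumann series, $\|\Sigma^{-1}\|_*\le\mu/(1-\kappa_d)$. Apply Lemma \ref{instr} with $\Theta$ the $j$th block row of $\Sigma^{-1}$. The rows of $\bX\Theta'$ are independent with covariance $(\Sigma^{-1})_{jj}$, so we may take $\alpha=\sqrt\mu$.
\end{proof}

\section{Proofs of the Lower Bounds}\label{applow}

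\textbf{Padding a core network. } A \emph{core} is a stationary VAR($d$) process $W$ with $q$ scalar nodes and unit innovations, one of whose nodes is called $y$. We turn it into a model with $G$ groups of size $k$ as follows. Take $k$ independent copies of $W$, and let the copies of each node form a group. Fill the other $G-q$ groups with independent \emph{auxiliary} series
\[
x^\tau=\sqrt{1-\nu^{-2}}\;x^{\tau-d}+\epsilon^\tau
\]
of variance $\nu^2\ge1$. The core groups have the same capacities, variances and in-degrees as the nodes of $W$. The auxiliary groups have capacities below one, and zero capacities if $\nu=1$.

\begin{lem}\label{hide}
Suppose that all nodes of the core have variance at most $5$, and that
\begin{equation}\label{small}
|\Cov(y^T,W_i^{T-u})|\le r/12\qquad\text{for all nodes $i$ and all $1\le u\le L$.}
\end{equation}
Suppose also that $qL\le n$, $G\ge n^2$, $\nu^2(k+\log G)\ge2000(k+\log n)$, and that $n$ exceeds an absolute constant. In the panel scheme, with probability at least $1-2/n$, the estimated row of the first copy of $y$ vanishes on all core blocks for all $\lambda>0$.
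\end{lem}
\begin{proof}
Let $Y\in\RR^n$ be the response, and put
\[
K=\{\theta\in\RR^n:\ \|\bX_j'\theta\|\le1\text{ for all auxiliary blocks }j\}.
\]
Let $\tilde\beta$ minimize \eqref{est} over vectors supported on the auxiliary blocks, and put $\theta(\lambda)=(Y-\bX\tilde\beta)/(n\lambda)$. The optimality conditions say that $\theta(\lambda)\in K$ and $\tilde\beta_j'\bX_j'\theta(\lambda)=\|\tilde\beta_j\|$. Hence $\langle\bX\tilde\beta,\theta-\theta(\lambda)\rangle\le0$ for all $\theta\in K$. That is, $\theta(\lambda)$ is the projection of $Y/(n\lambda)$ onto $K$, as in the usual dual description of the lasso \citep{OPT}.

It suffices to show that $\sup_\lambda\|\bX_j'\theta(\lambda)\|<1$ for every core block $j$. In that case $\tilde\beta$ solves the full problem. All solutions have the same residual, so the strict inequality forces each of them to vanish on the core blocks.

Apply Lemma \ref{radius} to the auxiliary blocks at lag $1$. Except with probability $2e^{-n}$, the set $K$ lies in the ball of radius $R=3/(\nu r\sqrt n)$. Let $\sigma_y^2=\Var y^T\ge1$. Except with probability $e^{-n/2}$, we have $\|Y\|\le2\sigma_y\sqrt n$. Condition on $Y$ and the auxiliary blocks, and assume both events. The path $\theta(\cdot)$ is now fixed.

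For a core block, Gaussian regression on $Y$ gives $\bX_j=Yc_j'/\sigma_y^2+\Xi S_j^{1/2}$. Here $\|c_j\|\le r/12$ by \eqref{small}, because only the first copy of the core is correlated with $Y$. Also $\|S_j\|\le5$, and $\Xi$ is a standard Gaussian matrix independent of the conditioning variables. The first term contributes at most $(r/12)\cdot2\sqrt n\,R\le1/2$ to $\|\bX_j'\theta(\lambda)\|$. By Lemma \ref{path} with $u=2\sqrt{\log n}$, except with probability $n^{-2}$, the second contributes at most
\[
\sqrt5\,R\big(\sqrt k+1+2\sqrt{\log n}\big)\le\frac{9\sqrt5}{\nu}\sqrt{\frac{k+\log n}{k+\log G}}\le\frac9{20}
\]
for all $\lambda$ at once. There are at most $n$ core blocks, so the total failure probability is at most $1/n+2e^{-n}+e^{-n/2}\le2/n$.
\end{proof}

\noindent\textbf{Layered cores. } Call a core \emph{layered} if its nodes have integer depths $\delta(i)$, with $\delta(y)=0$, such that every edge $j\to i$ of lag $h$ has $\delta(j)=\delta(i)+h$. Such a network is acyclic, hence stable, and
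\begin{equation}\label{ma}
W_i^\tau=\sum_j\psi_{ij}\,\epsilon_j^{\tau+\delta(i)-\delta(j)} .
\end{equation}
Here $\psi_{ij}$ is the total weight of the directed paths from $j$ to $i$, and $\psi_{ii}=1$. In particular, $W_i^{T-u}$ is independent of $y^T$ unless $u=\delta(i)$.

In our constructions, all nodes with depth in $[1,L]$ have the same depth $t$. We call them \emph{output nodes} and write $\Gamma$ for their covariance matrix at a common time. The node $y$ depends only on them, at lag $t$, with coefficient vector $\beta$. Condition \eqref{small} then reduces to
\begin{equation}\label{small2}
\|\Gamma\beta\|_\infty\le r/12 .
\end{equation}
If also $\|\beta\|_1\le1$, then $\Var y^T=1+\beta'\Gamma\beta\le2$.

\begin{proof}[Proof of Theorem \ref{lower}]
Take $\nu^2=2000\le\rho^2$. If $L\ge t+d$ or $s=1$, then $\varphi_t(L)=r$. Use one white noise output node with $\beta=r/12$, and apply Lemma \ref{hide}.

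Now let $L<t+d$ and $s\ge2$. Put $N=\min(s-1,\lfloor1/r\rfloor)$ and $\gamma=\min(\vi,\vo,2)>1$. Take sets $F_0,F_1,\dots$ of $N$ nodes each. Join every node of $F_{\ell-1}$ to every node of $F_\ell$, with lag $d$ and weight $\gamma/N$. The average of $F_\ell$ has variance $V_\ell$, where
\[
V_0=1/N,\qquad V_\ell=\gamma^2V_{\ell-1}+1/N .
\]
Stop at the first $m$ with $V_m\ge1$. Then $V_m\le5$ and $m\le1+\log N/(2\log\gamma)$, and every node so far has variance at most $5$.

The output nodes are $H,U_1,\dots,U_N$. Join every node of $F_m$, with lag $d$, to $H$ with weight $1/(2N)$ and to each $U_i$ with weight $1/(2N^{3/2})$. The core is layered, and $F_\ell$ has depth $t+(m+1-\ell)d>L$. With $V=V_m/4\in[1/4,5/4]$,
\[
\Gamma=I+Vww',\qquad w=(1,\ N^{-1/2}\mathbf 1_N),
\]
so the output nodes also have variance at most $5$. Set
\[
b=\frac{r\sqrt N}{72},\qquad\beta=b\,\big(1,\ -(1+V^{-1})N^{-1/2}\mathbf 1_N\big).
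\]
Then $w'\beta=-b/V$, and
\[
\Gamma\beta=\beta-bw=\big(0,\ -b(2+V^{-1})N^{-1/2}\mathbf 1_N\big).
\]
Hence $\|\Gamma\beta\|_\infty\le6b/\sqrt N=r/12$, and $\|\beta\|_1\le6b\sqrt N\le1/12$.

Every node has at most $N+1\le s$ parents, and its total incoming and outgoing weights are each at most $\gamma$. Since $N\le1/r\le\sqrt n$, the core size $q=(m+2)N+2$ satisfies $qL\le n$ for $n\ge n_0$. By Lemma \ref{hide}, the edge $H\to y$ is missed for all $\lambda$ with probability at least $1-2/n$. Finally $N\ge\frac12\min(s,1/r)$, so this edge has weight $b\ge\varphi_t(L)/(72\sqrt2)\ge\varphi_t(L)/102$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{phase}(b)]
We may assume $\eta\le1/4$. If $\vo\le1$, put $h_0=1$ and $b(a)=\lceil a/d\rceil$. Otherwise put $h_0=d$ and $b(a)=ad$. In both cases $ah_0$ is a sum of $b(a)$ integers from $\{1,\dots,d\}$. Since $\kappa_d>1$, we can fix $0<x<\vi$, $0<z<\vo$ and an integer $J$ such that
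\[
\kappa:=\sum_{a=1}^Jx^az^{b(a)}>1 .
\]
Fix $\vartheta\in(1/\kappa,1)$. The construction depends on a large integer constant $\Lambda$ and on a number of generations $m\ge0$.

\smallskip\noindent\emph{Step 1: a tree of cells.} A cell is a set of nodes. Start with a root cell, which is an output cell of generation $0$. To each output cell $Q$ of generation below $m$, attach the following new cells:
\begin{itemize}
\item a chain $Q\leftarrow P_1\leftarrow\dots\leftarrow P_J$, with lag $h_0$ on every edge;
\item for each $a\le J$, a directed path with $b(a)$ edges and total lag $ah_0$, leading from $P_a$ to a new output cell $Q_a$ of the next generation.
\end{itemize}
We call $Q_1,\dots,Q_J$ the children of $Q$. Ignoring directions, the cells form a tree. A cell at distance $\ell$ from the root receives $\Lambda^\ell$ nodes. Each cell has at most two neighbors farther from the root, and all distances are at most $mJ(d+1)$. So there are at most $B^m$ nodes, where $B=(4\Lambda)^{J(d+1)}$.

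An edge $P\to P'$ joins every node of $P$ to every node of $P'$ with a common weight. This weight is $x/|P|$ if the edge points toward the root, and $z/|P'|$ if it points away. The \emph{in-sum} of the edge is the total weight it brings to one node of $P'$. Its \emph{out-sum} is the total weight it takes from one node of $P$. Thus
\[
(\text{in-sum},\ \text{out-sum})=\begin{cases}(x,\ x/\Lambda)&\text{toward the root},\\(z/\Lambda,\ z)&\text{away from the root}.\end{cases}
\]
Each cell is the source of at most one edge of each kind, and the target of at most one edge of each kind. Hence the capacities are at most $x+z/\Lambda$ and $z+x/\Lambda$. The edges have spectral norms $x/\sqrt\Lambda$ and $z/\sqrt\Lambda$, so each transition matrix has norm at most $(x+z)/\sqrt\Lambda$. For large $\Lambda$ the capacities are at most $\vi$ and $\vo$, and these norms sum to at most $\eta/2$.

Give the output cells depth $d$. The network is then layered, and all other cells have depth above $d=L$.

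\smallskip\noindent\emph{Step 2: the covariance of the output nodes.} Let $f$ be a function on the output nodes that is constant on cells. No edge of the tree leaves an output cell. By \eqref{ma}, $\Gamma f$ is also constant on cells, and
\[
(\Gamma f)(Q)=f(Q)+\sum_{Q'}c(Q,Q')f(Q').
\]
Here $c(Q,Q')\ge0$ is a sum over the non-output cells $P$ having directed paths to both $Q$ and $Q'$. The term for $P$ is the product of the in-sums along the path to $Q$ and the out-sums along the path to $Q'$. Such a cell $P$ was attached either to $Q$ or to its parent. So $c(Q,Q')=0$ unless $Q'$ is $Q$ itself, its parent, a sibling or a child.

If $Q$ has children, the term $P=P_a$ gives $c(Q,Q_a)\ge x^az^{b(a)}$. Therefore
\begin{equation}\label{kids}
\sum_ac(Q,Q_a)\ge\kappa .
\end{equation}
Now suppose $Q'$ is not a child of $Q$. If $P$ was attached to the parent of $Q$, the last edge of its path to $Q$ has in-sum $z/\Lambda$. If $P$ was attached to $Q$, then $Q'=Q$, and the last edge of its path to $Q'$ has out-sum $x/\Lambda$. The number and lengths of these paths are bounded in terms of $J$ and $d$. Hence, with $C_1=C_1(J,d,x,z)$,
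\begin{equation}\label{rest}
\sum_{Q'\text{ not a child of }Q}c(Q,Q')\le C_1/\Lambda .
\end{equation}
Fix $\Lambda$ large enough for Step 1 and for $1+C_1/(\Lambda\vartheta)\le\kappa\vartheta$.

\smallskip\noindent\emph{Step 3: a vector that $\Gamma$ nearly annihilates in sup norm.} Put $f=1$ on the root. Suppose $f$ has been defined up to generation $\ell<m$, with $|f|\le\vartheta^i$ on each generation $i\le\ell$. For each $Q$ of generation $\ell$, give all its children the common value that makes $(\Gamma f)(Q)=0$. Among the cells of generation at most $\ell$, this choice affects $\Gamma f$ only at $Q$. By \eqref{kids} and \eqref{rest}, the new value has modulus at most
\[
\big(\vartheta^\ell+(C_1/\Lambda)\vartheta^{\ell-1}\big)/\kappa\le\vartheta^{\ell+1}.
\]
At the end, $\Gamma f$ vanishes on all generations below $m$. On generation $m$, \eqref{rest} gives $|\Gamma f|\le\vartheta^m+(C_1/\Lambda)\vartheta^{m-1}\le\kappa\vartheta^m$. Also $\|f\|_1\le B^m$.

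\smallskip\noindent\emph{Step 4: the missed edge.} Let $m$ be the largest integer with $(B/\vartheta)^m\le1/r$. Join the output nodes to $y$ at lag $d$, with coefficients
\[
\beta=c_0\,r\,\vartheta^{-m}f,\qquad c_0=\min\{1/(12\kappa),\ \vi,\ \vo,\ \eta/2\}.
\]
Then \eqref{small2} holds and $\|\beta\|_1\le c_0$. The capacity bounds are preserved, because the output nodes had no outgoing edges. We also have $\sum_h\|A^h\|\le\eta$, so all variances are at most $(1-\eta)^{-2}<2$.

The core has $q\le B^m+1\le\sqrt n+1$ nodes, so Lemma \ref{hide} applies with $\nu=1$ for $n\ge n_0$. Put $\chi=\log(1/\vartheta)/\log(B/\vartheta)>0$. By the maximality of $m$, $\vartheta^{-(m+1)}>r^{-\chi}$. The missed edge from the root to $y$ thus has weight $c_0r\vartheta^{-m}\ge c_0\vartheta\,r^{1-\chi}$.
\end{proof}

\noindent\textbf{A single series. } Use the core of Theorem \ref{lower} with $\nu=1$ and $\rho^2\ge5$. By \eqref{ma}, each node taken alone is white noise. So \eqref{dep} holds, and the response vector has $\|\Var Y\|\le2$. Lemma \ref{conc} and \eqref{small} give, with probability at least $1-e^{-nr^2}$,
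\[
\max_j\|\bX_j'Y\|/n\le r/12+48\sqrt2\,\rho r<\lambda_0 .
\]
On this event the whole estimated row of $y$ is zero for every $\lambda\ge\lambda_0$.

\end{document}
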